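# The Price of Markov Equivalence: Redesigning Programs Without Knowing Causal Directions

Claude

*Autonomous unpublished manuscript*

**Problem definition.** Short-term data reveal the causal graph behind a program only up to Markov equivalence, and equivalent graphs can recommend different redesigns. We ask how much long-term impact is lost by redesigning before the edge directions are known, and how to find the redesign with the best guarantee. **Methodology/results.** In the linear model of Anderer, Kaynar, and Mitrofanov (2026), the loss is governed by $\omega$, the size of the largest clique of unresolved edges. Suppose that the unresolved mechanisms are complements, which can be checked in the data. With equal standardized costs, dividing the budget over one central clique earns, in every candidate graph, at least $1/(4\omega)$ of what a policymaker who knew that graph could earn. For any convex menu of redesigns, learning the graph improves the worst-case gain by a factor of at most $2\omega$. Neither factor depends on the number of surrogates, and neither can be reduced below $2(\omega-1)$. With substitutes, three surrogates can make every redesign harmful in some candidate graph. We also compute the optimal robust redesign without enumerating graphs. **Managerial implications.** When mechanisms reinforce one another, a small bundle of levers secures a guaranteed share of the attainable impact, even if no single lever does. When they compete, edge directions may have to be learned first.

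Key words: causal inference; surrogates; long-term policy effects; Markov equivalence; robust optimization; total positivity

## 1. Introduction

A development program is usually redesigned years before its long-term results arrive. The designer may know that training, business assets, and hours worked move together, and that they predict later welfare. What the designer often cannot tell is which of them drives the others. This matters because raising an upstream variable also raises the variables that depend on it.

Anderer, Kaynar, and Mitrofanov (2026), hereafter AKM, make this problem precise. Their COMB-PC algorithm learns an equivalence class of causal graphs from a short-term experiment and a long-term observational sample. They show that graphs in the class can disagree about a redesign, and they select from a fixed list the redesign with the best worst-case gain. Because the status quo is on the list, that gain is nonnegative.

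A guarantee of zero does not say whether the learned class is useful. The robust choice might capture most of the available gain or none of it. Moreover, AKM evaluate the worst case over a list of graphs that can be exponentially long, and they leave optimization under cost and feasibility constraints as an open problem. We therefore ask: How much of the value of knowing the causal graph can be obtained from its equivalence class alone, and which redesign obtains it?

### 1.1. Contributions

Let $m$ be the number of short-term variables and $\omega$ the size of their largest clique of unresolved edges.

- *The price of Markov equivalence.* For complementary mechanisms and equal standardized costs, one explicit redesign is within a factor $4\omega$ of the best redesign for the true graph (Theorem 1). Choosing the single lever with the best worst case can instead lose a factor $m$, already when $\omega=3$. For arbitrary convex menus, knowing the graph raises the guaranteed gain by a factor of at most $2\omega$ (Theorem 2).
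- *Matching lower bounds.* Both factors must be at least $2(\omega-1)$ (Theorem 3). Without complementarity, no finite factor exists (Proposition 1).
- *Optimal redesign under constraints.* A network-flow formulation solves AKM's optimization problem with at most $m\omega2^{\omega-1}$ constraints (Theorem 4). In general, the exponential term is unavoidable under a standard complexity hypothesis (Proposition 2). Under complementarity, $m^2$ constraints give an $O(\log\omega)$ approximation (Theorem 5).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 bounds the loss, Section 5 treats computation, and Section 6 concludes. The appendix contains the proofs.

## 2. Literature Review

Our results connect three bodies of work.

*Decisions under Markov equivalence.* The surrogate index of Athey et al. (2025) forecasts the long-term effect of a given program, and AKM extend it to redesign. The IDA method lists the possible effects of one variable across an equivalence class (Maathuis et al. 2009). Later work lists possible joint effects (Nandy et al. 2017, Guo and Perković 2021). Li et al. (2026) study recourse that is robust across a class, which they enumerate, and Park and Lee (2026) study possibly optimal intervention sets. Lu et al. (2021) and Zhang et al. (2021) find good interventions through further experiments. To our knowledge, none of this work bounds the share of the optimal gain that can be secured without further experiments. The ratio in Theorem 2 is an adaptability gap in the sense of Bertsimas and Goyal (2010).

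*Cliques in causal discovery.* The clique number governs the worst-case number of experiments needed to orient a graph (Hauser and Bühlmann 2014) and the number of independence tests needed to learn its class (Franquesa Monés et al. 2026). Greenewald et al. (2019) and Squires et al. (2020) experiment on central nodes and cliques to learn directions. We use a central clique to secure a gain while the directions remain unknown. Our Lemma 3 is related to the nesting property of directed clique trees in Squires et al. (2020).

*Polyhedral representations of graphs.* Equivalence classes can be encoded by integer vectors called imsets (Studený 2005, Studený et al. 2010). Studený and Haws (2011) analyze the linear system linking parent sets to imsets, including its unimodularity, and Johnson and Semnani (2025) study its integer solutions. The polyhedral part of Theorem 4 is a short step from their work. Our addition is to read the system as a flow and dualize it for robust design.

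## 3. Problem Setup

There are four stages in time: covariates $\mathbf X$, a treatment $W$, short-term variables $S_1,\dots,S_m$, and long-term outcomes. Let $Y$ be the policymaker's weighted sum of the outcomes, and let $\mathcal G^*$ be the true directed acyclic graph (DAG).

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl 1990). Let $\mathbf G$ consist of the DAGs that are equivalent to $\mathcal G^*$ and respect the stages. This is the class that COMB-PC returns with exact tests.

ASSUMPTION 1 **(Linear Mechanisms)**. *Each short-term variable and outcome is a linear function of its parents in $\mathcal G^*$ plus an error. The errors are uncorrelated with one another and with $(\mathbf X,W)$. The class $\mathbf G$ and the joint covariance matrix are known, and that matrix is positive definite.*

In AKM's setting, the two samples determine this matrix because no outcome has $W$ as a parent.

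Each $\mathcal G\in\mathbf G$ carries its population least-squares coefficients. Let $\Gamma_{j,\mathcal G}$ be the resulting total effect of $S_j$ on $Y$. A *redesign* $\delta\in\mathbb R^m_+$ adds $\delta_jW$ to the equation for $S_j$. Its long-term gain is

$$\Delta_{\mathcal G}(\delta)=\sum_{j=1}^m\delta_j\,\Gamma_{j,\mathcal G}.$$

For a nonempty compact *menu* $\mathcal D\subseteq\mathbb R_+^m$, define

$$V(\mathcal G)=\max_{\delta\in\mathcal D}\Delta_{\mathcal G}(\delta),\qquad V^{\rm rob}=\max_{\delta\in\mathcal D}\min_{\mathcal G\in\mathbf G}\Delta_{\mathcal G}(\delta).$$

A policymaker who knows that the graph is $\mathcal G$ earns $V(\mathcal G)$. One who knows only the class can guarantee $V^{\rm rob}$.

### 3.1. Blocks of Unresolved Edges

We use the following standard facts (Andersson et al. 1997, Hauser and Bühlmann 2012, Bang and Didelez 2023). The edges whose direction varies over $\mathbf G$ form a chordal graph. Its connected components, which we call *blocks*, are induced subgraphs of the skeleton, each within one stage. All members of a block $U$ have the same parents $R_U$ outside $U$, in every $\mathcal G\in\mathbf G$. The class is obtained by orienting each block independently, without cycles or v-structures. From now on, *orientation* has this meaning.

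We consider only blocks of short-term variables, and $\omega$ denotes their largest clique size.

Fix a block $U$. Let $Z_j$ be the residual from regressing $S_j$ on $R_U$, with standard deviation $\sigma_j$. Write $\rho_{ij}$ for the correlations of these residuals, and put

$$\Omega=\operatorname{Cov}(Z)^{-1},\qquad b=\Omega\operatorname{Cov}(Z,Y),\qquad f=b^\top Z .$$

Thus $f$ is the block's surrogate index. For $j\in T\subseteq U$, let $\beta_j(T)$ be the coefficient of $Z_j$ in the regression of $f$ on $Z_T$. The parent-adjustment formula used by IDA takes the following form.

LEMMA 1 **(Local Effects)**. *Under Assumption 1, if $j\in U$ has parents $C$ within $U$ in $\mathcal G$, then $\Gamma_{j,\mathcal G}=\beta_j(C\cup\{j\})$. Moreover, $\Omega_{ij}=0$ for distinct nonadjacent $i,j\in U$.*

### 3.2. Complementary Mechanisms

ASSUMPTION 2 **(Complementarity)**. *In each block, $b\ge0$ and $\Omega_{ij}\le0$ for all $i\ne j$.*

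The assumption says that the index weights and the partial correlations within a block are nonnegative. For Gaussian variables, the condition on $\Omega$ is total positivity (Karlin and Rinott 1983). It is a property of the covariance matrix, so it can be checked without knowing any unresolved direction. For a block with one variable, it only fixes a sign convention.

## 4. The Price of Markov Equivalence

### 4.1. The Central-Clique Redesign

We first suppose that a shift of one residual standard deviation has the same cost for every variable. Normalizing the budget gives the menu

$$\mathcal D_1=\Big\{\delta\ge0:\ \sum_j\delta_j/\sigma_j\le1\Big\}.$$

**Algorithm 1: Central-Clique Redesign**

1. Compute $c_j=\operatorname{Cov}(Y,Z_j)/\sigma_j$ for all $j$. Let $j^*$ attain the maximum $c$, and let $U$ be its block.
2. Give each $i\in U$ the weight $\mu_i=b_i\sigma_i\rho_{ij^*}$. These weights sum to $c$.
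3. Find a maximal clique $K$ of $U$ such that each component of $U\setminus K$ has weight at most $c/2$.
4. Return $\hat\delta_k=\sigma_k/|K|$ for $k\in K$, and $\hat\delta_k=0$ otherwise.

Every chordal graph with nonnegative vertex weights has such a clique (Gilbert et al. 1984). It has at most $|U|$ maximal cliques, so the algorithm runs in polynomial time.

**Theorem 1 (Guarantee Against the True Graph).** *Under Assumptions 1 and 2, with menu $\mathcal D_1$,*

$$\min_{\mathcal G\in\mathbf G}\Delta_{\mathcal G}(\hat\delta)\ \ge\ \frac1{4\omega}\,\max_{\mathcal G\in\mathbf G}V(\mathcal G).$$

*In particular, $\Delta_{\mathcal G^*}(\hat\delta)\ge V(\mathcal G^*)/(4\omega)$.*

The theorem compares the redesign in its least favorable graph with an informed policymaker in the most favorable one. If costs per standard deviation differ by a factor of at most $\kappa$, rescaling $\hat\delta$ gives the factor $4\kappa\omega$.

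The idea is that, among any two components of $U\setminus K$, one receives its correlation with the other through $K$. A shift of $K$ must therefore reach that component. We do not know which one it is, but the weights are balanced, so summing over pairs gives a bound that holds either way.

EXAMPLE 1 **(Bundling Is Essential)**. Arrange $m$ highly correlated variables on a line, each with index weight $1/m$. Link neighbors strongly and variables two steps apart very weakly, so that $\omega=3$. Any variable can be a child of both its neighbors, and its effect then tends to $1/m$. Yet every orientation has a first variable, whose effect tends to $1$. In the limit, any single lever guarantees only $1/m$ of the informed gain, and adding lever-by-lever lower bounds certifies no more for a bundle. Algorithm 1 guarantees at least $1/12$.

### 4.2. General Menus

Real menus have unequal costs, capacity limits, and variables that cannot be targeted. For these menus we compare guarantees: $V^{\rm rob}$ if the policymaker acts now, and $\min_{\mathcal G}V(\mathcal G)$ if the graph will be revealed before the choice.

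**Theorem 2 (Value of Learning the Graph).** *Suppose Assumptions 1 and 2 hold. For every probability distribution $\lambda$ on $\mathbf G$, there is a single graph $\mathcal H\in\mathbf G$ with*

$$\Gamma_{j,\mathcal H}\le2\omega\,\mathbb E_{\mathcal G\sim\lambda}\Gamma_{j,\mathcal G}\qquad\text{for all }j. \tag{1}$$

*Consequently, for every convex menu,*

$$V^{\rm rob}\le\min_{\mathcal G\in\mathbf G}V(\mathcal G)\le2\omega\,V^{\rm rob}.$$

Drawing one graph from $\lambda$ would give (1) with $m$ in place of $2\omega$. The proof instead builds a graph clique by clique and controls all $m$ effects at once.

### 4.3. Lower Bounds

**Theorem 3 (Tightness).** *Let $\omega\ge2$ and use the menu $\mathcal D_1$.*

*(i) For every $\gamma>0$, some model with clique number $\omega$ satisfies Assumptions 1 and 2 and has $\min_{\mathcal G}V(\mathcal G)/V^{\rm rob}>2(\omega-1)-\gamma$.*

*(ii) Every connected chordal graph with clique number $\omega$ is the block of a model that satisfies Assumptions 1 and 2 and has $\min_{\mathcal G}V(\mathcal G)/V^{\rm rob}>\omega/(1+\ln\omega)$.*

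The best factor in Theorem 2 therefore lies between $2\omega-2$ and $2\omega$. The best factor in Theorem 1 lies between $2\omega-2$ and $4\omega$. By part (ii), no particular shape of block reduces the worst-case price by more than a logarithmic factor.

PROPOSITION 1 **(No Safe Redesign with Substitutes)**. *There is a model with three short-term variables, satisfying Assumption 1 and $b>0$, in which every graph has a beneficial redesign but every nonzero $\delta\ge0$ has $\min_{\mathcal G}\Delta_{\mathcal G}(\delta)<0$.*

The three variables in this model have an almost constant sum, as do three uses of a fixed amount of time.

## 5. Optimal Robust Redesign

### 5.1. An Exact Formulation

Represent the statement "$j$ has parent set $C$" by an arc $(j,C)$ from node $C$ to node $C\cup\{j\}$. A directed graph then sends one unit of flow along one arc for each variable. For a reference DAG $\mathcal G_0$, let $d(T)$ be the resulting inflow minus outflow at node $T$.

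**Theorem 4 (Equivalence Classes as Flows).**

*(i) Let $\mathcal A$ be any set of arcs. The nonnegative integer flows on $\mathcal A$ with net inflow $d$ are exactly the DAGs that are Markov equivalent to $\mathcal G_0$ and use only arcs of $\mathcal A$. The nonnegative real flows form their convex hull.*

*(ii) Suppose Assumption 1 holds. Let $C_j^0$ be the parents of $j$ within its block in any fixed member of $\mathbf G$. For every menu, $V^{\rm rob}$ is the value of*

$$\begin{aligned}\max_{\delta\in\mathcal D,\ \pi}\quad&\sum_U\sum_{j\in U}\big[\pi_U(C_j^0\cup\{j\})-\pi_U(C_j^0)\big]\\ \text{s.t.}\quad&\pi_U(T)-\pi_U(T\setminus\{j\})\le\delta_j\beta_j(T)\quad\text{for every block }U,\text{ clique }T\subseteq U,\ j\in T.\end{aligned}\tag{2}$$

*The optimal $\delta$ are exactly the optimal robust redesigns. Apart from the menu, there are at most $m\omega2^{\omega-1}$ constraints.*

No complementarity is needed here. Program (2) is linear for a polyhedral menu, and mixed-integer if levers have fixed costs. Expert knowledge that rules out a parent set simply deletes its constraint.

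PROPOSITION 2 **(Hardness)**. *Without Assumption 2, deciding whether $V^{\rm rob}>0$ is coNP-hard, even with one lever. Under the exponential time hypothesis, it cannot be decided in time $2^{o(\omega)}$ times a polynomial in the input size.*

### 5.2. Large Cliques

Complementarity makes approximation possible for cliques of any size. List the maximal cliques of a block as $K_1,\dots,K_p$ in running-intersection order, and put $T_a=K_a\cap(K_1\cup\dots\cup K_{a-1})$, with $T_1=\emptyset$. Consider

$$\max_{\delta\in\mathcal D,\ u,\ v}\ \sum_a(u_a+v_a)\quad\text{s.t.}\quad u_a+v_{a'}\le\sum_{j\in K_{a'}\setminus T_a}\delta_j\beta_j(K_{a'})\quad\text{whenever }T_a\subseteq K_{a'} .\tag{3}$$

With several blocks, each has its own $u$ and $v$, and the objectives are added. Apart from the menu, there are at most $m^2$ constraints.

**Theorem 5 (Polynomial-Size Approximation).** *Under Assumptions 1 and 2, every optimal $\delta$ in (3) satisfies*

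$$\min_{\mathcal G\in\mathbf G}\Delta_{\mathcal G}(\delta)\ge\frac{V^{\rm rob}}{e(1+\ln\omega)} .$$

## 6. Discussion and Conclusions

The usefulness of a learned equivalence class depends on its largest unresolved clique and on whether the mechanisms within each block are complements. If they are, an exponentially large class can still support a redesign within a factor $O(\omega)$ of the informed optimum. If they are not, program (2) determines whether any improvement can be guaranteed.

Our results keep AKM's linearity and causal sufficiency, and they treat the class and covariance matrix as known. They do not account for sampling error. Two narrower questions also remain open: the exact constant in Theorem 1, and whether complementarity permits exact optimization in polynomial time.

## Appendix

### A. Preliminary Results

For $D\subseteq U$, let $N(D)$ be the vertices of $U\setminus D$ with a neighbor in $D$. We write $\mathrm{Id}$ for the identity matrix.

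*Proof of Lemma 1.* In both $\mathcal G$ and $\mathcal G^*$, replace the subgraph on $\mathbf X\cup\{W\}$ by the same complete DAG. The two graphs remain Markov equivalent. The Gaussian law with the true covariance matrix is Markov to the modified $\mathcal G^*$, hence also to the modified $\mathcal G$. The post-treatment least-squares residuals $\varepsilon$ of $\mathcal G$ are therefore uncorrelated with one another and with $(\mathbf X,W)$.

Solving the equations of $\mathcal G$ gives $\Gamma_{j,\mathcal G}=\operatorname{Cov}(Y,\varepsilon_j)/\operatorname{Var}(\varepsilon_j)$. Here $\varepsilon_j$ is the residual of $Z_j$ on $Z_C$. Since $Y-f$ is uncorrelated with $Z$, this ratio equals $\beta_j(C\cup\{j\})$. If $B$ is the matrix of coefficients within the block, we also have

$$Z=BZ+\varepsilon_U,\qquad(\Gamma_{j,\mathcal G})_{j\in U}^\top=b^\top(\mathrm{Id}-B)^{-1}.\tag{A1}$$

Finally, $\Omega=(\mathrm{Id}-B)^\top\operatorname{Cov}(\varepsilon_U)^{-1}(\mathrm{Id}-B)$. Nonadjacent vertices have no common child in $U$, so their entry is zero. □

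LEMMA 2 **(Positivity)**. *Under Assumptions 1 and 2:*

*(i) The coefficient matrix $H_D$ of the regression of $Z_D$ on $Z_{U\setminus D}$ is nonnegative, and its columns outside $N(D)$ vanish.*

*(ii) $0\le\beta_j(T')\le\beta_j(T)$ whenever $j\in T\subseteq T'$.*

*(iii) $\rho_{ik}\ge\rho_{ij}\rho_{jk}\ge0$ for all $i,j,k\in U$.*

*Proof.* A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Thus $\Omega_{DD}^{-1}\ge0$, and $H_D=-\Omega_{DD}^{-1}\Omega_{D,U\setminus D}$ gives (i). By iterated regression, $\beta_j(T)$ is $\beta_j(T')$ plus a nonnegative combination of the $\beta_k(T')$ with $k\in T'\setminus T$. Starting from $\beta(U)=b\ge0$ gives (ii). The matrix $\Omega_{DD}^{-1}$ is the partial covariance of $Z_D$ given the other variables. Taking $D=U$ and $D=U\setminus\{j\}$ gives (iii). □

We use two facts about orientations. First, the latest vertex of a chordless path, in any topological order, is an endpoint. Otherwise it would be the center of a v-structure. Second, any clique can be placed first, in any order, by starting maximum cardinality search there (Tarjan and Yannakakis 1984).

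Say that $Q\subseteq U$ *feeds* in an orientation if some edge points from $Q$ into $N(Q)$.

LEMMA 3 **(Feeding Components Are Nested)**. *Fix an orientation, a topological order, and a clique $K$. For a feeding component $Q$ of $U\setminus K$, let $\phi(Q)$ be the earliest vertex of $K$ with a parent in $Q$. Distinct feeding components have distinct values of $\phi$. If $\phi(Q)$ precedes $\phi(Q')$, then all of $N(Q)$ precedes $\phi(Q')$, and $N(Q)\subsetneq N(Q')$.*

*Proof.* Take parents $x\in Q$ of $\phi(Q)$ and $x'\in Q'$ of $k'=\phi(Q')$. They are nonadjacent, so $\phi(Q)\ne k'$.

Let $\phi(Q)$ precede $k'$, and suppose that some $k\in N(Q)$ equals or follows $k'$. A shortest path from $x$ to $x'$ within $Q\cup\{k,k',x'\}$ is chordless and passes through $k$ or $k'$. Both vertices are later than $x$ and $x'$, which is impossible.

Each vertex of $K$ before $k'$ is a parent of $k'$, so it is adjacent to $x'$. Hence $N(Q)\subseteq N(Q')\setminus\{k'\}$. □

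### B. Proofs

*Proof of Theorem 1.* Rescale so that every $\sigma_j=1$. Lemmas 1 and 2 give $0\le\Gamma_{j,\mathcal G}\le\beta_j(\{j\})=c_j$, so $V(\mathcal G)\le c$ for all $\mathcal G$. We may assume $c>0$.

Fix $\mathcal G$ and a topological order. Let $r=(\mathrm{Id}-B)^{-1}\mathbf 1_K$ be the response to a unit shift of every member of $K$. Since $B\ge0$ is nilpotent, $r\ge0$, and $r_k\ge1$ on $K$. By (A1), $\Delta_{\mathcal G}(\hat\delta)=b^\top r/|K|$. It suffices to prove $b^\top r\ge c/4$.

List the components of $U\setminus K$ as $Q_1,Q_2,\dots$, with the feeding ones first, in the order of $\phi$. Fix $t$. Let $D$ be the union of the $Q_s$ with $s\ge t$, together with, if $Q_t$ feeds, the vertices of $K$ from $\phi(Q_t)$ onward. Put $T=U\setminus D$.

By Lemma 3, no $Q_s$ with $s<t$ has a neighbor in $D$. Thus $N(D)\subseteq K$. By the definition of $\phi$, no vertex of $K\setminus D$ has a parent in $D$. So no edge points from $D$ to $T$, and (A1) gives $H_D=(\mathrm{Id}-B_{DD})^{-1}B_{DT}$. It follows that

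$$r_D=H_Dr_T+(\mathrm{Id}-B_{DD})^{-1}(\mathbf 1_K)_D\ \ge\ H_D\mathbf 1,$$

because only columns in $K$ contribute to $H_D$.

Let $f_t=\sum_{s<t}\sum_{i\in Q_s}b_iZ_i$ and $g_i=\operatorname{Cov}(f_t,Z_i)$. All correlations are nonnegative, so $g_i\le c_i\le c$. Since $f_t$ is a linear function of $Z_T$,

$$g_D=H_Dg_T\le c\,H_D\mathbf 1\le c\,r_D .$$

Lemma 2(iii) gives $g_i\ge\rho_{ij^*}\sum_{s<t}\mu(Q_s)$. Multiplying by $b_i$ and summing over $Q_t$ yields

$$c\sum_{i\in Q_t}b_ir_i\ge\mu(Q_t)\sum_{s<t}\mu(Q_s).$$

Let $M=\sum_t\mu(Q_t)\in[0,c]$. The choice of $K$ ensures that $\sum_t\mu(Q_t)^2\le Mc/2$. Also $b_kr_k\ge\mu_k$ on $K$. Therefore

$$c\,b^\top r\ \ge\ c(c-M)+\frac{M^2}2-\frac{Mc}4 .$$

The right side decreases on $[0,c]$ and equals $c^2/4$ at $M=c$. □

*Proof of Theorem 2.* Blocks are oriented independently, so it suffices to prove (1) for one block. Call a nonempty connected set $Q\subseteq U$ a *region* if $N(Q)$ is a clique, possibly empty. A region is *light* if it feeds with $\lambda$-probability at most $1/2$, and *heavy* otherwise. The block $U$ is light.

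Every region $Q$ contains a vertex adjacent to all of $N(Q)$. To see this, take an orientation that starts with $N(Q)$, and let $x$ be the earliest vertex of $Q$. For $s\in N(Q)$, any interior vertex of a shortest path from $s$ to $x$ through $Q$ would be later than both endpoints. So that path is an edge.

**Step 1: Splitting a light region.** We claim that every light region $Q$ contains a nonempty set $I$ such that $K=N(Q)\cup I$ is a clique and all components of $Q\setminus I$ are light.

Consider any nonempty $I\subseteq Q$ for which $K$ is a clique. We have just shown that a singleton will do. The components of $Q\setminus I$ are components of $U\setminus K$, and hence are regions.

Any heavy component $Q'$ satisfies $N(Q)\subseteq N(Q')$. Otherwise, take $s\in N(Q)\setminus N(Q')$, and consider an orientation in which $Q'$ feeds through $x\to k$. If $k\in N(Q)$, then $Q$ feeds. If $k\in I$, then $s$ is adjacent to $k$ but not to $x$, so $k\to s$ and again $Q$ feeds. This would make $Q'$ light.

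If heavy components exist, choose one, $Q'$, with $|N(Q')|$ smallest. Take $x'\in Q'$ adjacent to all of $N(Q')$, and replace $K$ by $K'=N(Q')\cup\{x'\}$. By the preceding paragraph, $K'=N(Q)\cup I'$ for a nonempty $I'\subseteq Q$.

We show that every heavy component $Q''$ of $Q\setminus I'$ lies in $Q'\setminus\{x'\}$. If not, $Q'$ and $Q''$ are distinct components of $U\setminus N(Q')$. Both are heavy, so both feed in some orientation. Lemma 3, applied to the clique $N(Q')$, forces $N(Q'')\subsetneq N(Q')$. Every vertex of $K\setminus N(Q')$ is adjacent to all of $N(Q')$, so $Q''$ is disjoint from $K$. Thus $Q''$ was already a heavy component of $Q\setminus I$, contradicting the choice of $Q'$.

Under repeated replacement, the chosen heavy component shrinks strictly. The process therefore stops, which proves the claim.

**Step 2: Comparing with the average effect.** For the resulting $I$ and $K$, we claim that

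$$\beta_k(K)\le2\,\mathbb E_\lambda\Gamma_{k,\mathcal G}\qquad(k\in I).\tag{A2}$$

For a component $P$ of $U\setminus K$, put $h_k(P)=(b_P^\top H_P)_k\ge0$. This vanishes unless $P$ is adjacent to $k$, in which case $P\subseteq Q$ is light. If $F$ is a union of components, then $\Omega_{FF}$ is block diagonal, so

$$\beta_k(U\setminus F)=b_k+\sum_{P\subseteq F}h_k(P).$$

For a given $\mathcal G$, let $F$ be the union of the components that do not feed. No parent of $k$ lies in $F$, so Lemma 2(ii) gives $\Gamma_{k,\mathcal G}\ge\beta_k(U\setminus F)$. Taking expectations,

$$\mathbb E_\lambda\Gamma_{k,\mathcal G}\ge b_k+\tfrac12\sum_Ph_k(P)\ge\tfrac12\beta_k(K).$$

**Step 3: Ordering within the clique.** We use a weighted version of column pivoting (Businger and Golub 1965). Start with $C=N(Q)$. For $k\in K\setminus C$, let $\xi_k$ be the residual of $Z_k$ on $Z_C$, with standard deviation $s_k$. Choose $j\in K\setminus C$ to maximize $\beta_j(K)s_j$. By Cauchy–Schwarz,

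$$\beta_j(C\cup\{j\})=\sum_{k\in K\setminus C}\beta_k(K)\frac{\operatorname{Cov}(\xi_k,\xi_j)}{s_j^2}\le\sum_{k\in K\setminus C}\frac{\beta_k(K)s_k}{s_j}\le\omega\,\beta_j(K).\tag{A3}$$

Append $j$ to $C$ and repeat until $I$ is ordered.

**Step 4: Assembling the graph.** Starting from $Q=U$, list $I$ in this order, and then recurse on the light components of $Q\setminus I$. The earlier neighbors of each vertex $j$ are exactly the set $C$ used in (A3). This set is a clique, so the order defines an orientation $\mathcal H$. Combining Lemma 1, (A2), and (A3) proves (1).

Finally, for a convex menu in $\mathbb R_+^m$, the minimax theorem and (1) give

$$V^{\rm rob}=\min_\lambda\max_{\delta\in\mathcal D}\sum_j\delta_j\,\mathbb E_\lambda\Gamma_{j,\mathcal G}\ \ge\ \frac1{2\omega}\min_{\mathcal H\in\mathbf G}V(\mathcal H).$$

The inequality $V^{\rm rob}\le\min_{\mathcal G}V(\mathcal G)$ is immediate. □

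In the constructions below, $\mathbf X$ is empty, the errors are Gaussian, and $Y=b^\top S+\varepsilon_Y$. The treatment has no children, although making it a parent of every $S_j$ would change no $\Gamma_{j,\mathcal G}$. Theorem 3 and Proposition 1 assert strict inequalities. They therefore survive a small perturbation that makes $b>0$ and the distribution faithful (Spirtes et al. 2000), as AKM require.

*Proof of Theorem 3.* Let $L$ be the Laplacian of a connected weighted chordal graph on $n$ vertices. Take $\Omega=L+\epsilon\,\mathrm{Id}$ and $b=\mathbf 1/n$. As $\epsilon\to0$, we have $\epsilon\Omega^{-1}\to\mathbf 1\mathbf 1^\top/n$, so $\sigma_j/\sigma\to1$ with $\sigma=(n\epsilon)^{-1/2}$.

For nonempty $T$ and $D=U\setminus T$, the matrix $H_D$ tends to $-L_{DD}^{-1}L_{DT}$. This is the hitting distribution of the weighted random walk. Hence

$$\beta_j(T)\to\Pr(\text{the walk, started uniformly, first visits }T\text{ at }j).\tag{A4}$$

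In particular, the first vertex of any orientation has effect tending to $1$, so $V(\mathcal G)/\sigma\to1$. Formula (A4) also gives the limits in Example 1.

(i) Put $w=\omega-1$, and join $i,j\in\{1,\dots,n\}$ when $1\le|i-j|\le w$. Give weight $1$ to edges of length $w$ and weight $\eta>0$ to the others. For $a$ uniform on $\{1,\dots,n-w\}$, use the order

$$a,\ a+1,\ \dots,\ n,\ a-1,\ \dots,\ 1 .$$

Earlier neighbors always form a clique, so this is an orientation. Let $\epsilon\to0$ and then $\eta\to0$.

If $j>a+w$, then $j$ and its parents form $T=\{j-w,\dots,j\}$. This set meets every residue class modulo $w$, so $L_{DD}$ remains invertible at $\eta=0$. The limiting walk stays in its residue class. It first visits $T$ at $j$ exactly when it starts in $\{j,j+w,j+2w,\dots\}$. The limiting effect is thus at most $(n-j)/(wn)+1/n$.

If $j<a$, the same argument gives the bound $j/(wn)+1/n$. The remaining case has probability $O(w/n)$ and effect at most $1$. The expected limiting effect of any $j$ is therefore at most

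$$\frac{2j(n-j)}{wn^2}+O(w/n)\le\frac1{2w}+O(w/n).$$

Since $V^{\rm rob}\le\max_j\sigma_j\mathbb E\,\Gamma_{j,\mathcal G}$, it suffices to take $n$ large, then $\eta$ small, and then $\epsilon$ small.

(ii) Apply the construction with unit weights to a maximum clique $K$. Extend $\Omega$ by the identity and $b$ by zero outside $K$, and add $\eta$ times the Laplacian of the whole graph. Let $\eta\to0$ and then $\epsilon\to0$. Effects outside $K$ vanish. By (A4) and symmetry, the $t$-th vertex of $K$ has effect tending to $1/t$.

Thus $V(\mathcal G)/\sigma\to1$ in every orientation. Placing $K$ first in uniformly random order gives each of its vertices the expected limiting effect $\omega^{-1}\sum_{t\le\omega}1/t<(1+\ln\omega)/\omega$. □

*Proof of Proposition 1.* Take

$$S_1=\varepsilon_1,\quad S_2=-6S_1+\varepsilon_2,\quad S_3=-S_1-S_2+\varepsilon_3,\quad Y=10S_1+5S_2+S_3+\varepsilon_Y,$$

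where $\varepsilon_1,\varepsilon_2,\varepsilon_3$ have variances $1000,1000,1$. The block is a triangle, so all six orders are possible. In each order, the last variable $j$ has effect $b_j>0$.

The order $(1,2,3)$ has effect vector $(-15,4,1)$. For the order $(3,2,1)$, use $\Omega_{11}=1.037$, $\Omega_{12}=1.006$, and $S_3=5\varepsilon_1-\varepsilon_2+\varepsilon_3$. Its effect vector is

$$\Big(10,\ \ 5-\tfrac{10060}{1037},\ \ -\tfrac{78999}{26001}\Big)\approx(10,\,-4.70,\,-3.04).$$

The sum of the two vectors is negative in every coordinate. Every nonzero $\delta\ge0$ therefore has negative gain in at least one of these two graphs. □

*Proof of Theorem 4.* (i) Equivalent DAGs are connected by reversals of covered edges, meaning edges $j\to k$ whose endpoints have parent sets $C$ and $C\cup\{j\}$ (Chickering 1995). Such a reversal reroutes one unit of flow from $C$ to $C\cup\{j,k\}$ through $C\cup\{k\}$ instead of $C\cup\{j\}$. Net inflows are unchanged, so every equivalent DAG has net inflow $d$.

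Conversely, let $x$ be a nonnegative flow with net inflow $d$. For a nonempty set $A$, summing the conservation equations over all $T\supseteq A$ gives

$$\sum_{j\in A}\ \sum_{C\supseteq A\setminus\{j\}}x_{j,C}=\#\{j\in A:\ A\setminus\{j\}\subseteq\mathrm{Pa}_{\mathcal G_0}(j)\}.\tag{A5}$$

Singletons give $\sum_Cx_{j,C}=1$. The feasible set is thus bounded, and an integer $x$ encodes a directed graph.

For that graph, pairs in (A5) show that it has the skeleton of $\mathcal G_0$ and no 2-cycle. Triples show that it has the same v-structures and no directed triangle. A shortest directed cycle would be chordless and of length at least four. Its latest vertex in a topological order of $\mathcal G_0$ would center a v-structure on the cycle in $\mathcal G_0$, and hence in $x$. This is impossible on a directed cycle. So $x$ is an equivalent DAG.

Flow polytopes with integer net inflows have integer vertices, which gives the convex hull statement.

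(ii) Apply (i) to each block, with arcs $T\setminus\{j\}\to T$ for all cliques $T$ and $j\in T$. By Lemma 1, the block's worst-case gain is the minimum cost of a flow with arc costs $\delta_j\beta_j(T)$. Its linear programming dual maximizes $\sum_Td(T)\pi_U(T)$ under the constraints of (2). Summing over blocks and maximizing over $\delta$ proves the claim.

Each nonempty clique consists of its latest vertex and a subset of that vertex's parents. There are thus at most $m2^{\omega-1}$ such cliques, each giving at most $\omega$ constraints. □

*Proof of Proposition 2.* We reduce from deciding whether an $n$-vertex graph has an independent set of size $k$, where $1\le k\le n$. This problem is NP-hard and has no $2^{o(n)}$ algorithm under the exponential time hypothesis (Impagliazzo et al. 2001).

Use short-term variables $S_0,l_1,\dots,l_n,r_1,\dots,r_n$. Define a symmetric matrix $J$ on the last $2n$ variables by $J_{l_ir_i}=1$ and by $J_{l_ir_j}=-n$ for adjacent $i,j$, with all other entries zero. Then $\|J\|\le n^2$.

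For a subset $C$ of these variables, put $q(C)=\sum_{l_i,r_j\in C}J_{l_ir_j}$. If a negative term occurs, then $q(C)\le0$. Otherwise, $q(C)$ is the size of the independent set $\{i:l_i,r_i\in C\}$. So $\max_Cq(C)$ is the independence number.

Let $\epsilon=1/(100n^5)$, and define a covariance matrix $\Theta$ as follows. On the $l_i$ and $r_i$, it equals $\mathrm{Id}-\epsilon J$. Both $S_0$ and $Y$ have variance $4n$, and

$$\Theta_{S_0l_i}=\Theta_{Yr_i}=1,\qquad\Theta_{S_0r_i}=\Theta_{Yl_i}=0,\qquad\Theta_{S_0Y}=\epsilon(k-\tfrac12).$$

Taking the Schur complement of $\mathrm{Id}-\epsilon J$ shows that $\Theta$ is positive definite. By the Neumann series, the partial covariance of $S_0$ and $Y$ given $C$ differs from $\epsilon(k-\frac12-q(C))$ by at most $2n(\epsilon n^2)^2=\epsilon/50$.

To ensure faithfulness, replace $\Theta$ by $M\Theta+\mathrm{Id}+\mathbf 1\mathbf 1^\top$. Here $M$ is a multiple of $400n^5$, polynomial in $n$ and large enough to preserve these signs. Modulo 2, the new matrix equals $\mathrm{Id}+\mathbf 1\mathbf 1^\top$, whose almost-principal minors are $\pm1$. Hence no partial correlation vanishes, and the short-term variables form one clique, with $\omega=2n+1$.

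Let the menu allow only $\delta_0\in[0,1]$. Every $C$ is a possible parent set of $S_0$. Therefore $V^{\rm rob}>0$ exactly when there is no independent set of size $k$. □

*Proof of Theorem 5.* The case $\omega=1$ is immediate, so let $\omega\ge2$. Fix a block and a redesign $\delta$.

The order $K_1,K_2\setminus T_2,\dots$ shows that $d$ places one unit of supply at each $T_a$ and one unit of demand at each $K_a$. By Theorem 4 and path decomposition, every orientation arises from a matching of the $T_a$ to cliques containing them, together with a path for each matched pair. Every such choice also gives an orientation.

The worst-case gain is thus the value of an assignment problem. The cost $\psi(T,K)$ of a pair is the shortest path length from $T$ to $K$, with the arc costs of Theorem 4. For fixed $\delta$, program (3) is the dual of the same assignment problem with costs $\ell(T,K)=\sum_{j\in K\setminus T}\delta_j\beta_j(K)$. It therefore suffices to prove

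$$\ell(T,K)\le\psi(T,K)\le e(1+\ln\omega)\,\ell(T,K).$$

The first inequality is Lemma 2(ii). For the second, we may assume $\delta>0$ by continuity. We combine a walk representation of regression coefficients (cf. Malioutov et al. 2006) with exponential clocks (cf. Buchbinder et al. 2013).

Let $I=K\setminus T$, and let $\Omega'$ be the inverse partial covariance matrix of $Z_I$ given $Z_T$. Its off-diagonal entries are nonpositive by Lemma 2(i). Put $h=(\Omega')^{-1}\mathbf 1>0$. The numbers $-\Omega'_{ik}h_k/(\Omega'_{ii}h_i)$, for $k\ne i$, are nonnegative with row sums below one. They define a killed Markov chain on $I$.

The formula for regression coefficients in Lemma 2 gives, for $j\in A\subseteq I$,

$$\beta_j(T\cup A)=\sum_{i\in I}\beta_i(K)\,\frac{h_i}{h_j}\,\Pr\nolimits_i(\text{the chain first visits }A\text{ at }j).$$

Put $\theta_j=\delta_j/h_j$. Let $x_1=i,x_2,\dots$ be the distinct states that the chain visits, in order of first visit. There are at most $\omega$ of them. A path from $T$ to $K$ is an ordering of $I$, and its length is

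$$\sum_{i\in I}\beta_i(K)\,h_i\ \mathbb E_i\sum_t\theta_{x_t}\,\mathbf 1\{x_t\text{ precedes }x_1,\dots,x_{t-1}\text{ in the ordering}\}.\tag{A6}$$

Let $q=1+\ln\omega$, and order $I$ by independent exponential variables with rates $\theta_j^{-q}$. For a fixed trajectory, put $a_t=(\theta_{x_t}/\theta_i)^{-q}$ and $A_t=a_1+\dots+a_t$, so that $a_1=1$. The indicator in (A6) has expectation $a_t/A_t$. By Hölder's inequality, the inner sum has expectation

$$\theta_i\sum_t\frac{a_t^{1-1/q}}{A_t}\le\theta_i\,\omega^{1/q}\Big(\sum_t\frac{a_t}{A_t^{q/(q-1)}}\Big)^{1-1/q}\le e\,q\,\theta_i .$$

The last step uses $\omega^{1/q}\le e$ and the fact that the sum in parentheses is at most $1+\int_1^\infty x^{-q/(q-1)}dx=q$.

Since $h_i\theta_i=\delta_i$, the expected path length is at most $e\,q\,\ell(T,K)$. Some ordering is no longer than this expectation. □
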